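# Catching the Drift: An Oracle Inequality for Warm-Start Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A warm-started bandit must be told how far deployment has drifted from pre-training, and that quantity is rarely known. We show that it is hardly needed. Consider a linear contextual bandit with $k$ arms and independent contexts of known law. The parameter is Gaussian around a pre-trained guess, with unknown drift variance and unknown reward unit. We give one polynomial-time policy whose Bayes regret, for all values of these two hyperparameters and at every horizon $T$, is at most $\mathrm{polylog}(kT)\,(\mathrm{OPT}+\sqrt T)$. Here OPT is the least Bayes regret of any policy that is told both values. The bound does not involve the dimension and needs no eigenvalue or diversity condition. The additive $\sqrt T$ is necessary up to logarithms. The central step shows that any drift from which an informed policy could profit can be detected at a regret of about $\sqrt T$, however costly it is to learn.

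**Keywords:** contextual bandits, warm start, empirical Bayes, Bayes-optimal regret

## 1. Introduction

Pre-training can spare a bandit learner much of its early exploration, provided the learner knows how far to trust it. Oetomo, Perera, Borovica-Gajic and Rubinstein (2023) express that trust through one number. They start Thompson Sampling, LinUCB and $\epsilon$-greedy from the prior $\mathcal N(\hat\mu,\Sigma_\mu+\alpha^{-1}I)$, where $(\hat\mu,\Sigma_\mu)$ summarises pre-training and $\alpha^{-1}$ is the variance of the drift. Their regret bounds need $\alpha$ to be fixed from some round on. They propose tuning it by empirical Bayes and leave the regret of adaptive tuning open. They also ask how to proceed when the two phases measure rewards in different units.

There are reasons to expect adaptation to be expensive. Without a bound on the shift, offline data cannot improve on UCB when accurate while matching it otherwise (Cheung and Lyu, 2024). Favouring one arm has a price that grows with the number of arms (Lattimore, 2015). Model selection in general contextual bandits also has a polynomial price (Marinov and Zimmert, 2021). A notable exception is due to Cutkosky, Dann, Das and Zhang (2022). On the fixed unit ball they obtain regret $\tilde O(\sqrt T)$ from an accurate hint and $\tilde O(d\sqrt T)$ otherwise.

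Other learners cope with an unknown norm (Gales, Sethuraman and Jun, 2022) or an unknown prior (Berkenkamp, Schoellig and Krause, 2019; Hong et al., 2022; Ziomek, Adachi and Osborne, 2025). Like the bounds for a known prior (Russo and Van Roy, 2014; Zhu, Duchi and Van Roy, 2026), their guarantees are stated through the dimension or an information gain. These quantities do not register that a good $\hat\mu$ may already settle most decisions, which is the purpose of a warm start.

We therefore compare with the *Bayes-optimal policy that knows the hyperparameters*, on the instance at hand. Comparisons with the Bayes-optimal policy have been studied for independent arms with a known prior, counting suboptimal pulls (Guha and Munagala, 2014; Sellke and Valiant, 2026). Here the arms are correlated and the prior is unknown.

The reason adaptation is cheap can be sketched as follows. Suppose an informed policy spends about $B$ per round on exploration and gains about $B$ per round from the drift. Its data then carry about $TB^2$ units of evidence that the drift exists. Evidence about a Gaussian covariance falls at worst quadratically when an experiment is scaled down. A fraction $1/(B\sqrt T)$ of the experiment therefore suffices for a test, and it costs $\sqrt T$. That a variance can be estimated faster than a parameter is known (Kong and Valiant, 2018), and Foster, Krishnamurthy and Luo (2019) use this for model selection under an eigenvalue condition. We need no such condition, because our test is built from the informed policy's own exploration.

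Our contributions are:

- an oracle inequality, free of the dimension, for unknown drift and unknown reward unit (Theorem 7);
- a proof that profitable drift is cheaply testable (Proposition 5);
- a polynomial-time implementation (Proposition 11); and
- a lower bound matching the additive term up to logarithms (Theorem 12).

The work is theoretical. The guarantee averages over the Gaussian drift, the contexts are stochastic, and the power of the logarithm is too large for practical use.

## 2. Background: Warm Starts and Bayes Regret

Let $\mathcal D$ be a known law on $k$-tuples of vectors in $\mathbb R^d$, with $k\ge2$. Its support is finite, and its size enters only the running time. In round $t$ the learner

1. observes a context $\mathcal X_t=(x_t(1),\dots,x_t(k))$ drawn independently from $\mathcal D$;
2. pulls an arm $J_t$, with vector $x_t=x_t(J_t)$;
3. observes $r_t=\theta^Tx_t+\varepsilon_t$, with independent noise $\varepsilon_t\sim\mathcal N(0,1)$.

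The parameter is drawn once, as
$$\theta\sim\mathcal N(\kappa\hat\mu,\ \Sigma_\mu+vI).$$
The learner knows $\hat\mu$ and $\Sigma_\mu\succeq0$. It knows neither the reward unit $\kappa\in[0,1]$ nor the drift variance $v=\alpha^{-1}\in[0,1]$. Every arm satisfies $\|x\|\le1$, $x^T\Sigma_\mu x\le1$ and $|\hat\mu^Tx|\le1$. The Bayes regret is
$$\mathrm{Reg}_T(\kappa,v)=\mathbb E\sum_{t=1}^T\Big(\max_i\theta^Tx_t(i)-\theta^Tx_t\Big).$$
Its infimum over all policies, which may depend on $\kappa$, $v$ and $T$, is $\mathrm{OPT}_T(\kappa,v)$.

**Remark 1.** *Plugging in the maximiser of the marginal likelihood is not enough. Take $d=1$, arms $0$ and $1$, $\hat\mu=-1$, $\Sigma_\mu=0$ and known $\kappa=1$. If the first pull of arm $1$ has $|r+1|\le1$, the maximiser is $v=0$, and posterior sampling never pulls that arm again. Under $v=1$ such a reward occurs together with $\theta>1$ with constant probability, so regret is linear.*

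**Conventions.** Fix $T$ and put $\ell=\ell_0\sqrt{\log(kT)}$, where $\ell_0$ is a sufficiently large absolute constant. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $\ell_0$. The sum defining regret is at most $2\sum_t\max_i|\theta^Tx_t(i)|$, which has $L^2$ norm $O(\ell T)$. An event of probability $O(1/T)$ therefore contributes $O(\ell\sqrt T)$ to regret. We may also assume $T\ge\ell^{100}$, since otherwise every policy has regret $O(\ell^{51}\sqrt T)$.

**Beliefs and rules.** A *belief* $b=(m,\Sigma)$ is a Gaussian law for $\theta$ with $\Sigma\succ0$ and $x^T\Sigma x\le2$ for all arms. Let $U(b)$ be the least $T$-round Bayes regret from the prior $b$. Along the posteriors $b_t$ of any learner, $U(b_t)$ is a supermartingale, because it is an infimum of martingales, one for each policy.

A *rule* $p$ assigns a distribution over arms to each context, and $\bar x_p$ is the mean vector it plays. The *greedy rule* $p_0$ maximises $m^Tx$ in every context. The *gap* of $p$ is $g(p)=m^T(\bar x_{p_0}-\bar x_p)\ge0$.

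Write $\theta=m+\Sigma^{1/2}\zeta$ with $\zeta\sim\mathcal N(0,I)$. For an independent context put $u_i=\Sigma^{1/2}x(i)$. Let $u_0$ be the vector of the greedy arm, and $u_\star=u_\star(\zeta)$ that of the best arm $i_\star$. Let $M_p=\mathbb E[uu^T]$ under the rule $p$.

A *selection* $J$ is a random arm that may depend on the context, on $\zeta$ and on further randomness. It induces the rule $\mathbb P(J=\cdot\mid\mathcal X)$, whose gap we write as $g(J)$. Its regret is $\mathrm{reg}(J)=\mathbb E[\theta^T(x(i_\star)-x(J))]$. Let $\rho$ be the regret of the greedy arm. Playing a rule $p$ for $n$ rounds then has expected regret $n(\rho+g(p))$. Define
$$H=\mathbb E[u_\star\zeta^T],\qquad \Psi=\operatorname{tr}H=\rho+g(i_\star).$$
Thus $\Psi$ is the one-round regret of Thompson Sampling. For two arms this covariance appears in Qu, Namkoong and Zeevi (2025). The matrix $H$ is symmetric and positive semidefinite, being the Hessian at $0$ of the convex function $a\mapsto\mathbb E\max_i(m^Tx(i)+u_i^T(\zeta+a))$.

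The *design* of a sequence of pulls is $V=\sum_su_su_s^T$, summed over the vectors played. It lowers the covariance of $\zeta$ by $Q(V)=I-(I+V)^{-1}$. The map $Q$ is operator monotone and operator concave, and $Q(\lambda V)\succeq\lambda Q(V)$ for $\lambda\in[0,1]$.

Finally, let $\eta$ be independent of the context and a mixture of centred Gaussians with covariances $\preceq I$. Summing Gaussian tails over the $k^2$ pairs of arms gives, for any random arms $J,J'$,
$$\mathbb E|(u_J-u_{J'})^T\eta|\le\ell\,\mathbb E\|u_J-u_{J'}\|+T^{-3}.\tag{1}$$
In particular $\Psi=\mathbb E(u_\star-u_0)^T\zeta\le3\ell$.

## 3. Learning and Testing Under One Belief

In this section $b$ is fixed. We derive two conditions under which $U(b)$ must be large.

### 3.1. Stability of the Best Arm

The first lemma is a perturbation argument of the kind used for Gaussian maxima (Chatterjee, 2014).

**Lemma 1.** *Every selection $J$ satisfies*
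$$(\mathbb E\|u_\star-u_J\|)^2\le\pi\,(\Psi+\rho+g(J))\,\mathrm{reg}(J).\tag{2}$$
*In particular $\mathbb E\|u_\star-u_0\|\lesssim\Psi$. If $\Psi\ge1/T$, then also $g(J)\lesssim\Psi+\ell^2\mathrm{reg}(J)$ and $\Psi\lesssim\ell^2\rho$.*

*Proof.* Let $g_i=\max_jm^Tx(j)-m^Tx(i)$, so that $\rho=\mathbb E\max_i(u_i^T\zeta-g_i)$. Take an independent $\zeta'\sim\mathcal N(0,I)$, a number $s>0$, and $\lambda=\sqrt{1+s^2}$. Then
$$\lambda\rho=\mathbb E\max_i\big(u_i^T(\zeta+s\zeta')-\lambda g_i\big).$$
Restrict the maximum to $\{i_\star,J\}$. Use $\max(a,a')=(a+a'+|a-a'|)/2$, and $\mathbb E|a+Z|\ge\mathbb E|Z|$ for a centred Gaussian $Z$. This gives
$$\lambda\rho\ge\rho-\frac{\mathrm{reg}(J)}2-\frac{\lambda-1}2\big(g(i_\star)+g(J)\big)+\frac s{\sqrt{2\pi}}\mathbb E\|u_\star-u_J\|.$$
Since $\lambda-1\le s^2/2$, optimising over $s$ yields (2).

Next, $g(J)=g(i_\star)+\mathrm{reg}(J)+\mathbb E(u_J-u_\star)^T\zeta$. By (1) and (2),
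$$g(J)\le\Psi+\mathrm{reg}(J)+\ell\sqrt{\pi(2\Psi+g(J))\,\mathrm{reg}(J)}+T^{-3},$$
which gives the bound on $g(J)$. For the greedy arm, (1) and (2) give $\Psi\le\ell\sqrt{2\pi\Psi\rho}+T^{-3}$. □

### 3.2. The Price of Learning

**Lemma 2.** *If a rule $p$ is played for $n$ rounds, with design $V$, then $\Psi$ falls in expectation by $\operatorname{tr}(H\,\mathbb EQ(V))$. Moreover $\mathbb EQ(V)\succeq Q(nM_p)/3$. In particular $\Psi(b_t)$ is a supermartingale under every policy.*

*Proof.* Let $\hat\zeta$ be the posterior mean of $\zeta$. The new value of $\Psi$ has expectation $\mathbb E[u_\star^T(\zeta-\hat\zeta)]$. The first claim follows because $V$ is independent of $\zeta$ and $\mathbb E[\hat\zeta\mid\zeta,V]=Q(V)\zeta$.

For $A\succeq I$, the Sherman–Morrison formula and $\|u\|^2\le2$ give
$$\mathbb E(A+uu^T)^{-1}\preceq A^{-1}-\tfrac13A^{-1}M_pA^{-1}\preceq(A+M_p/3)^{-1}.$$
Replacing the $n$ samples one at a time yields $\mathbb EQ(V)\succeq Q(nM_p/3)\succeq Q(nM_p)/3$. □

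Adaptive policies need a further tool, proved in Appendix A.

**Lemma 3.** *Run any policy from $b$ for a fixed number of rounds. Let $Y$ be its history, including its internal randomness. Let $V$ be its design and $\hat\zeta=\mathbb E[\zeta\mid Y]$. Then $\tilde\zeta=(I+V)^{1/2}(\zeta-\hat\zeta)$ is standard Gaussian and independent of $Y$. If $\operatorname{tr}(H\,\mathbb EQ(V))\le\gamma\Psi$ with $0<\gamma\le1$, then in a fresh context*
$$\mathbb E\|u_\star(\zeta)-u_\star(\tilde\zeta)\|\lesssim\gamma^{1/6}\Psi .$$

In the spirit of information-directed sampling (Russo and Van Roy, 2018), define the best affordable gain in $n$ rounds:
$$G(n)=\max\{\operatorname{tr}(HQ(nM_p)):g(p)\le\Psi\}.$$

**Proposition 4** (Price of Learning)**.** *If $\Psi\ge1/T$, $1\le n\le T$ and $G(n-1)\le2\ell^{-7}\Psi$, then $U(b)\ge n\Psi/\ell^3$.*

*Proof.* Suppose some policy has regret below $n\Psi/\ell^3$ in its first $n$ rounds. Choose $t\le n$ with $\mathrm{reg}(J_t)<\Psi/\ell^3$. Lemma 1 gives $\mathbb E\|u_\star(\zeta)-u_{J_t}\|\lesssim\ell^{-3/2}\Psi$.

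Let $V$ be the design before round $t$. For $n\ge2$, let $\bar p$ be the average of the rules induced by $J_1,\dots,J_{n-1}$. Then $\mathbb EV\preceq(n-1)M_{\bar p}$, and $g(\bar p)\lesssim\Psi$ by Lemma 1. Mixing $\bar p$ with $p_0$ in a constant proportion makes its gap at most $\Psi$. The properties of $Q$ now give
$$\operatorname{tr}(H\,\mathbb EQ(V))\lesssim G(n-1)\lesssim\ell^{-7}\Psi.$$
This also holds for $n=1$, when $V=0$.

The vector $\tilde\zeta$ of Lemma 3 is independent of $(\mathcal X_t,J_t)$. By (1) and the triangle inequality,
$$\Psi=\mathbb E\big(u_\star(\tilde\zeta)-u_{J_t}\big)^T\tilde\zeta\lesssim\ell\,(\ell^{-7/6}+\ell^{-3/2})\Psi+T^{-3}.$$
This is false for large $\ell_0$. □

### 3.3. The Price of Testing

Let $0\preceq D\preceq I$ be a part of the covariance of $\zeta$ whose existence is in doubt. For a budget $B\ge T^{-1/2}$ put $n=\lceil\sqrt T/B\rceil\le T$, and define the *power* of a rule as
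$$F(p)=\|D^{1/2}Q(nM_p)D^{1/2}\|_F .$$

**Proposition 5** (Price of Testing)**.** *Suppose $\Psi\le B\le2\Psi$ and $\operatorname{tr}(HD)\ge B/(2\ell^3)$. Then either $U(b)\ge TB/\ell^9$, or some rule has gap at most $B$ and power at least $\ell^{-11}$.*

*Proof.* Assume $U(b)<TB/\ell^9$. Let $q_\zeta$ be the rule that plays the best arm for a fixed $\zeta$, and let $z=u_\star-u_0$. With $\mathbb E_{\mathcal X}$ averaging over the context only, define
$$\beta(\zeta,p)=\mathbb E_{\mathcal X}\|Dz\|_{Q(TM_p)},\qquad W(\zeta,p)=B+g(p)+g(q_\zeta)+\mathbb E_{\mathcal X}\|z\|.$$

*Step 1: with probability at least $1/T$ over $\zeta$, some rule has $\beta\ge2\ell^{-5}W$.*

Take a policy with regret below $TB/\ell^9$, and a round $t$ with $\mathrm{reg}(J_t)<B/\ell^9$. Lemma 1 gives $\mathbb E\|u_\star-u_{J_t}\|\lesssim\ell^{-9/2}B$. Let $V$ and $\hat\zeta$ be the design and posterior mean before round $t$. Since $u_{J_t}-u_0$ is determined by the history and $\mathcal X_t$,
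$$\operatorname{tr}(HD)=\mathbb E[z^TD\zeta]=\mathbb E[z^TD\hat\zeta]+\mathbb E[(u_\star-u_{J_t})^TD(\zeta-\hat\zeta)].$$
The last term is $O(\ell^{-7/2}B)$ by (1). Hence $\mathbb E[z^TD\hat\zeta]\ge B/(3\ell^3)$.

Fix a vector $a$ with $\|a\|\le3$. The posterior mean of $a^T\zeta$ is a martingale with conditionally Gaussian increments, whose variances sum to $\sigma^2=\|a\|^2_{Q(V)}\le9$. Thus $\mathbb E\exp(sa^T\hat\zeta-s^2\sigma^2/2)=1$ for every $s$. Integrating over $s\sim\mathcal N(0,T^8)$ and applying Markov's inequality,
$$\mathbb P\big(|a^T\hat\zeta|>\ell(\sigma+T^{-4})\big)\le4T^4e^{-\ell^2/2}.$$
Apply this to the $k$ vectors $a=D(u_i-u_0)$ of round $t$, which are independent of the history. Bound the exceptional events by Cauchy–Schwarz, using $\mathbb E(a^T\hat\zeta)^2\le9$. We obtain
$$\mathbb E[z^TD\hat\zeta]\le\ell\,\mathbb E\|Dz\|_{Q(V)}+T^{-3}.$$

Let $p_\zeta$ be the policy's average rule over all $T$ rounds, conditional on $\zeta$. Then $\mathbb E[Q(V)\mid\zeta]\preceq Q(TM_{p_\zeta})$, so Jensen's inequality gives $\mathbb E\beta(\zeta,p_\zeta)\ge B/(4\ell^4)$. Lemma 1 gives $\mathbb EW(\zeta,p_\zeta)\lesssim B$. Since $\beta\le3$,
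$$3\,\mathbb P(\beta\ge2\ell^{-5}W)\ge\mathbb E\beta-2\ell^{-5}\mathbb EW\ge B/(5\ell^4)\ge3/T.$$

*Step 2: every pair $(\zeta,p)$ with $\beta\ge\ell^{-5}W$ yields the required rule.*

Put $\lambda=B/W\le1$ and
$$p'=\tfrac\lambda3p+\tfrac\lambda3q_\zeta+\big(1-\tfrac{2\lambda}3\big)p_0 .$$
Then $g(p')\le B$. Write $M=M_{p'}$, $\bar Q=Q(nM)$ and $F=F(p')$. Each of the three rules has weight at least $\lambda/3$, so
$$Q(TM_p)\preceq\frac{3T}{\lambda n}\bar Q,\qquad \mathbb E_{\mathcal X}[zz^T]\preceq\frac6\lambda M .$$
Let $\Pi$ project onto the eigenspaces of $nM$ with eigenvalue above $1$. Then $\Pi\preceq2\bar Q$ and $(I-\Pi)M(I-\Pi)\preceq2\bar Q/n$. The first relation gives
$$\|D\Pi z\|_{Q(TM_p)}\le\|D^{1/2}\Pi\|\,\|z\|\le\sqrt{2F}\,\|z\|.$$
The second gives
$$\mathbb E_{\mathcal X}\|D(I-\Pi)z\|^2_{Q(TM_p)}\le\frac{3T}{\lambda n}\cdot\frac6\lambda\cdot\frac2n\operatorname{tr}(D\bar QD\bar Q)\le36W^2F^2 .$$
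Therefore $\ell^{-5}W\le\beta\le W(\sqrt{2F}+6F)$, which forces $F\ge\ell^{-11}$. □

Power survives the randomness of the contexts.

**Lemma 6.** *If $F(p)\ge\ell^{-11}$ and $p$ is played for $n$ rounds, with design $V$, then*
$$\mathbb E\exp\big(-\|D^{1/2}Q(V)D^{1/2}\|_F^2/16\big)\le1-\ell^{-34}.$$

*Proof.* Let $N=DQ(nM_p)D/F(p)$, so $0\preceq N\preceq I$, and let $f=\operatorname{tr}(NQ(V))$. By Cauchy–Schwarz, $f\le\|D^{1/2}Q(V)D^{1/2}\|_F$. By Lemma 2, $\mathbb Ef\ge\ell^{-11}/3$.

Put $S=(I+V)^{-1}$. Deleting sample $s$ lowers $Q(V)$ by the rank-one matrix $Su_su_s^TS/(1-u_s^TSu_s)\preceq I$, whose denominator is at least $1/3$. It therefore lowers $f$ by some $\delta_s\in[0,1]$, and $\sum_s\delta_s\le3\operatorname{tr}(NSVS)\le3f$.

The Efron–Stein inequality gives $\operatorname{Var}f\le\mathbb E\sum_s\delta_s^2\le3\mathbb Ef$. The Paley–Zygmund inequality then gives $\mathbb P(f\ge\ell^{-11}/6)\gtrsim\ell^{-11}$. Hence $1-\mathbb Ee^{-f^2/16}\gtrsim\ell^{-33}$. □

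## 4. Warm Starting with Unknown Hyperparameters

### 4.1. The Self-Tuning Learner

A *hypothesis* is a pair $h=(\kappa,v)$ in the grid $\mathcal G=\{T^{-3},2T^{-3},\dots,1\}^2$. Each hypothesis has its own posterior, and we mark the quantities of that belief with a superscript $h$. Its *evidence* $\mathcal L_t(h)$ is the product of its predictive densities for the rewards before round $t$.

The posterior covariance $\Sigma(v)=((\Sigma_\mu+vI)^{-1}+\sum_sx_sx_s^T)^{-1}$ depends on $h$ only through $v$. It satisfies
$$\Sigma(v)\preceq\Sigma(\lambda v)\preceq\lambda\Sigma(v)\qquad(\lambda\ge1).\tag{3}$$
Put $\epsilon=\ell^{-24}$. Cut $(0,1]$ into *cells* at the powers of $1+\epsilon$, and write $v^-,v^+$ for the endpoints of the cell of $v$. At most $\ell^{26}$ cells meet the grid.

The learner keeps a set $\mathcal C$ of *plausible* hypotheses and a subset $\mathcal A$ of *active* ones. It *retires* a hypothesis when even an informed policy could do little under it.

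---

**Algorithm 1** Self-Tuning Warm Start

Initialise $\mathcal C=\mathcal A=\mathcal G$. Repeat until $T$ rounds have been played:

1. Delete from $\mathcal C$ and $\mathcal A$ each $h$ with $\mathcal L_t(h)<T^{-7}\max_{\mathcal G}\mathcal L_t$. If $\mathcal C$ is empty, play arbitrarily to the end.
2. Let the *leader* $h=(\kappa,v)$ maximise $\Psi^h$ over $\mathcal A$. Put $B=\max(\Psi^h,T^{-1/2})$, or $B=T^{-1/2}$ if $\mathcal A$ is empty.
3. Let $\mathcal P$ contain the rules with gap at most $B$ under some plausible hypothesis. Put
$$\omega=\max\{(m^{h'}-m^{h''})^T\bar x_p:\ h',h''\in\mathcal C,\ p\in\mathcal P\}.$$
4. **Calibrate.** If $\omega>\epsilon B$, play a maximising rule for one round and return to line 1.
5. **Exploit.** If $B=T^{-1/2}$, play the greedy rule of any plausible hypothesis for one round and return to line 1.
6. Let $w$ be the least drift in $\mathcal C$. Put $D=0$ if $w$ and $v$ share a cell. Otherwise put
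$$D=\Sigma(v)^{-1/2}\big(\Sigma(v^-)-\Sigma(w^+)\big)\Sigma(v)^{-1/2}.$$
7. **Test or retire.** If $\operatorname{tr}(H^hD)\ge B/\ell^3$, seek a rule with $g^h(p)\le B$ and $F^h(p)\ge\ell^{-11}$. Play it for $\lceil\sqrt T/B\rceil$ rounds, or delete $h$ from $\mathcal A$ if there is none. Return to line 1.
8. **Learn.** Find the least $n\le T$ for which some $h'\in\mathcal A$ has $G^{h'}(n)>\ell^{-7}\Psi^{h'}$, and play its maximising rule for $n$ rounds. If there is none, play the leader's greedy rule with $n=T$.

---

**Theorem 7** (Warm Start Oracle Inequality)**.** *Restart Algorithm 1 on successive horizons $1,2,4,\dots$. There is an absolute constant $C$ such that, for every instance of Section 2, all $\kappa,v\in[0,1]$ and all $T\ge1$,*
$$\mathrm{Reg}_T(\kappa,v)\le C\log^{32}(kT)\,\Big(\mathrm{OPT}_T(\kappa,v)+\sqrt T\Big).$$

### 4.2. Regret Analysis

Consider one run, and first let the truth be some $h_\star\in\mathcal G$. Greedy rules of plausible hypotheses lie in $\mathcal P$. Hence
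$$g^{h'}(p)\le g^{h''}(p)+2\omega\qquad(h',h''\in\mathcal C,\ p\in\mathcal P).\tag{4}$$

The next lemma is proved in Appendix B.

**Lemma 8.** *The sum of $\omega$ over all calibration steps has expectation $O(\ell^5\sqrt T)$.*

**Lemma 9.** *At every learning step:*

*(a) each plausible $h'$ has $\Psi^{h'}\ge\rho^{h'}\ge B/\ell^3$;*

*(b) if the step selects $h'$, then for each active $h''$ in the same cell the completed step lowers $\Psi^{h''}$ by at least $\ell^{-11}\Psi^{h''}$, in expectation under $h''$.*

*Proof.* (a) Use the leader's notation. Let $h'$ have drift $v'$, and put $\Gamma=\Sigma(v)^{-1/2}\Sigma(\min(v,v'))\Sigma(v)^{-1/2}$. By (3), $\Gamma\succeq I-D-2\epsilon I$.

Couple the centred posteriors of $h$ and $h'$ so that the wider is the narrower plus an independent Gaussian. If $\xi'$ is the centred parameter under $h'$, the leader's best arm satisfies $\mathbb E[x(i_\star)^T\xi']=\operatorname{tr}(H\Gamma)$. Its rule lies in $\mathcal P$, because $g(i_\star)\le\Psi\le B$. By (4),
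$$\rho^{h'}\ge\operatorname{tr}(H\Gamma)-g(i_\star)-2\epsilon B\ge\rho-\operatorname{tr}(HD)-4\epsilon B.$$
Now $\rho\gtrsim B/\ell^2$ by Lemma 1, while $\operatorname{tr}(HD)<B/\ell^3$. This proves (a).

(b) Use the notation of $h'$, and let $(m'',\Sigma'')$ be the belief of $h''$. By (3), the matrix $\Gamma=\Sigma^{-1/2}\Sigma''\Sigma^{-1/2}$ has spectrum in $[(1+\epsilon)^{-1},1+\epsilon]$. Put $\theta''=m''+\Sigma^{1/2}\Gamma^{1/2}\zeta$, and let $J$ be its best arm.

Both hypotheses are active, so the rules of $i_\star$ and $J$ lie in $\mathcal P$, and $g(J)\le2B$ by (4). Write $\delta=\mathbb E\|u_\star-u_J\|$. Optimality of $J$ and (1) give
$$\mathrm{reg}(J)\le\mathbb E(\theta-\theta'')^T(x(i_\star)-x(J))\le2\epsilon B+\epsilon(\ell\delta+T^{-3}).$$
Substituting in (2) yields $\delta\lesssim\sqrt\epsilon B$.

Under $h'$ the expected fall is $\operatorname{tr}(H\,\mathbb EQ(V))\gtrsim\ell^{-10}B$, by Lemma 2 and part (a). Under $h''$ the calculation of Lemma 2 gives the fall $\mathbb E[u_J^TA\zeta]$, where $A=\mathbb E[(\Gamma^{-1}+V)^{-1}V]\,\Gamma^{1/2}$. The identity
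$$(\Gamma^{-1}+V)^{-1}V-Q(V)=(\Gamma^{-1}+V)^{-1}(I-\Gamma^{-1})Q(V)$$
shows that $\|A-\mathbb EQ(V)\|\lesssim\epsilon$. The two falls thus differ by at most
$$|\mathbb E(u_J-u_\star)^TA\zeta|+O(\epsilon B)\lesssim\ell\sqrt\epsilon B=\ell^{-11}B.$$
So the fall under $h''$ is at least $\ell^{-11}B\ge\ell^{-11}\Psi^{h''}$. □

**Lemma 10.** *With probability $1-O(1/T)$, the truth stays plausible, there are at most $\ell^{40}$ learning steps, and there are at most $\ell^{62}$ tests.*

*Proof.* For this proof, let the last step run to completion. Each $\mathcal L_t(h)/\mathcal L_t(h_\star)$ is a nonnegative martingale with mean one. Ville's maximal inequality and a union bound over the $T^6$ hypotheses give the first claim.

*Learning steps.* Fix $h$ and put $N=\lceil\ell^{13}\rceil$. Let $E_h$ be the event that $N$ learning steps select a hypothesis in the cell of $h$ while $h$ is active. Under $h$, the supermartingale $\Psi^h$ starts at or below $3\ell$. By Lemma 9, it contracts by $1-\ell^{-11}$ at each such step and is at least $1/T$ when the $N$th begins. Thus
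$$\mathbb P_h(E_h)\le3\ell T(1-\ell^{-11})^{N-1}\le3\ell Te^{-\ell^2/2}.$$
At that moment $h$ is plausible, so a change of measure gives $\mathbb P_{h_\star}(E_h)\le T^7\mathbb P_h(E_h)$. If a cell is selected $N$ times, then $E_h$ holds for the hypothesis selected the $N$th time. A union bound therefore leaves at most $\ell^{26}\ell^{13}+1$ learning steps.

*Tests.* At a test, take $h_1$ in the highest cell that meets $\mathcal C$ and $h_2$ in the lowest. Their drifts satisfy $v_2\le w^+\le v^-\le v_1$. Condition on the matrix $X$ whose rows are the vectors played in the test. Under drift $v'$, the rewards are then Gaussian with covariance $K(v')=I+X\Sigma(v')X^T$.

Let $e_j\in[0,1)$ be the eigenvalues of $I-K(v_1)^{-1}K(v_2)$. Whatever the means, the two reward densities $f_1,f_2$ satisfy
$$\int\sqrt{f_1f_2}\le\prod_j\frac{(1-e_j)^{1/4}}{(1-e_j/2)^{1/2}}\le\exp\Big(-\sum_je_j^2/16\Big).$$
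For every $y\ne0$,
$$1-\frac{y^TK(v_2)y}{y^TK(v_1)y}\ge\frac{y^T(K(v^-)-K(w^+))y}{y^TK(v)y}.$$
The nonzero eigenvalues of $K(v)^{-1}(K(v^-)-K(w^+))$ are those of $D^{1/2}Q(V)D^{1/2}$. The Courant–Fischer theorem therefore gives $\sum_je_j^2\ge\|D^{1/2}Q(V)D^{1/2}\|_F^2$.

Under $h_\star$, the process $\sqrt{\mathcal L_t(h_1)\mathcal L_t(h_2)}/\mathcal L_t(h_\star)$ is a supermartingale starting at one. By Lemma 6 it contracts by $1-\ell^{-34}$ at each such test. It is at least $T^{-7}$ when both hypotheses are plausible. So a fixed pair is plausible at $\lceil\ell^{36}\rceil$ such tests with probability at most $T^7e^{-\ell^2/2}$.

Since $\mathcal C$ only shrinks, a union bound shows that each pair of extreme cells sees at most $\ell^{36}$ tests. The extreme cells only move inwards, so at most $\ell^{26}$ pairs of them occur. □

*Proof of Theorem 7.* Stop just before any step that would violate Lemma 10. The regret after stopping contributes $O(\ell\sqrt T)$. Mark the quantities of the true belief with a star.

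Every rule played before stopping lies in $\mathcal P$. By (4), a step of length $n$ has conditional expected regret at most $n(\Psi^\star+B+2\omega)$. While the truth is active, $\Psi^\star\le B$. We charge the steps as follows.

*Rounds after retirement.* If the truth is retired at time $t$, Proposition 5 gives $T\Psi^\star_t\le\ell^9U(b^\star_t)$. The start of the step containing any given round is a stopping time. Apply optional stopping first to $\Psi^\star$ and then to $U$. The sum of $n\Psi^\star$ over all steps after retirement then has expectation at most $\ell^9\,\mathrm{OPT}_T$. We set these terms aside.

*Calibration.* What remains of each step is at most $2B+2\omega\le4\omega/\epsilon$. By Lemma 8 the total is $O(\ell^{29}\sqrt T)$.

*Exploitation.* What remains of each step is at most $3T^{-1/2}$.

*Tests.* What remains of each test is at most $3nB\lesssim\sqrt T$. The total is $O(\ell^{62}\sqrt T)$.

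*Learning.* By Lemma 9(a), a step costs at most $3\ell^3n\Psi^\star$. After retirement these costs total at most $3\ell^{12}\mathrm{OPT}_T$ in expectation. Before retirement, minimality of $n$ and Proposition 4 give $n\Psi^\star\le\ell^3U(b^\star_t)$. Optional stopping at each of the at most $\ell^{40}$ steps bounds the total by $3\ell^{46}\mathrm{OPT}_T$.

Altogether,
$$\mathrm{Reg}_T\lesssim\ell^{46}\,\mathrm{OPT}_T+\ell^{62}\sqrt T.\tag{5}$$

Now let $(\kappa,v)$ be arbitrary, and round it up to $(\kappa',v')\in\mathcal G$. Couple the parameters by $\theta'=\theta+(\kappa'-\kappa)\hat\mu+\sqrt{v'-v}\,\zeta'$, with an independent standard Gaussian $\zeta'$. For any policy, the actions taken under $\theta$ are independent of $\zeta'$. The expected relative entropy between the two runs is therefore
$$\tfrac12\,\mathbb E\sum_t\big(x_t^T(\theta'-\theta)\big)^2\le T^{-2}.$$
By Pinsker's inequality the runs can be coupled to agree with probability at least $1-1/T$. Also $\mathbb E\max_i|x(i)^T(\theta'-\theta)|\lesssim\ell T^{-3/2}$. Rounding thus changes the regret of every policy, and hence $\mathrm{OPT}_T$, by $O(\ell\sqrt T)$. So (5) holds for all $(\kappa,v)$.

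Finally, each run begun by round $T$ has horizon at most $T$, and OPT is nondecreasing in the horizon. Summing (5) over the runs costs one more logarithm. □

### 4.3. Running Time

**Proposition 11.** *Theorem 7 also holds for an implementation that uses a number of real arithmetic operations and random samples polynomial in $d$, $k$, $T$ and the support size of $\mathcal D$.*

*Proof.* The loop repeats at most $T+T^6$ times. Posteriors and evidences have closed forms, and $\omega$ is the largest value of polynomially many linear programs.

Estimate each $H$ by averaging $u_\star\zeta^T$, symmetrise, and add $T^{-3}I/(2d)$. By Chebyshev's inequality, polynomially many samples give an estimate with $\hat H\succeq H$ and $\operatorname{tr}(\hat H-H)\le T^{-3}$, except with probability $T^{-20}$. Use $\hat H$ and $\operatorname{tr}\hat H$ throughout. Each $G(n)$ is a concave maximisation over a polytope, which we solve to accuracy $T^{-3}$.

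Line 7 is not a convex problem, so we follow the proof of Proposition 5. Draw $T^2$ values of $\zeta$. For each, maximise the concave function $p\mapsto\beta(\zeta,p)-\ell^{-5}W(\zeta,p)$ to accuracy $T^{-3}$. If a nonnegative value is found, Step 2 supplies the test. Otherwise retire the leader. By Step 1, a leader with $U<TB/\ell^9$ is retired with probability at most $e^{-T}$.

Consider the ideal version in which every failed estimate or search is replaced by a correct one. In it, $B$ still bounds each active $\Psi$, and every rule played still lies in $\mathcal P$. The thresholds in lines 7 and 8 exceed $1/T$, so errors of order $T^{-3}$ change the remaining inequalities by at most a factor of two. Propositions 4 and 5 and the proof of Lemma 9 allow that factor. The implementation agrees with the ideal version with probability $1-O(1/T)$. □

### 4.4. A Regret Lower Bound

No polylogarithmic multiple of OPT removes the additive term, even when $\kappa=1$ is known.

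**Theorem 12.** *Let $A\ge1$ and $T\ge(1200A)^2$. There is an instance with $d=1$ and $k=2$ on which every policy that is not told $v$ satisfies*
$$\sup_{v\in[0,1]}\big\{\mathrm{Reg}_T(1,v)-A\cdot\mathrm{OPT}_T(1,v)\big\}\gtrsim\sqrt T/A .$$

*Proof.* Put $K=1200A$ and $\gamma=K/\sqrt T\le1$. Take arms $0$ and $1$, with $\hat\mu=-\gamma$ and $\Sigma_\mu=0$. Then $\mathrm{OPT}_T(1,0)=0$.

Under $v=\gamma^2$, pull arm $1$ for $n=\lceil T/K\rceil$ rounds and then follow the sign of its sample mean. The prior density is at most $1/(\sqrt{2\pi}\gamma)$, so
$$\mathrm{OPT}_T(1,\gamma^2)\le n\,\mathbb E|\theta|+T\,\mathbb E\big[|\theta|e^{-n\theta^2/2}\big]\le2n\gamma+\frac T{n\gamma}\le5\sqrt T.$$

Given a policy, let $N$ count its pulls of arm $1$, and let $\mathbb E_0$ refer to $v=0$. If $\mathbb E_0N\ge1/(100\gamma^2)$, then $\mathrm{Reg}_T(1,0)\ge\sqrt T/(100K)$.

Otherwise fix $\theta\in[\gamma,2\gamma]$. The relative entropy between the runs under $-\gamma$ and $\theta$ is at most $9/200$. Markov's and Pinsker's inequalities give $\mathbb P_\theta(N\le T/2)\ge1/2$, so the regret at $\theta$ is at least $\gamma T/4$. Under $v=\gamma^2$ this interval has probability above $1/50$. Hence
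$$\mathrm{Reg}_T(1,\gamma^2)\ge6A\sqrt T\ge A\cdot\mathrm{OPT}_T(1,\gamma^2)+\sqrt T.\qquad\square$$

## 5. Conclusions and Future Work

Under Gaussian drift, an operator need supply neither the drift hyperparameter nor the reward unit. One learner matches the best informed policy up to logarithmic factors and an unavoidable additive $\sqrt T$, in every dimension and at every horizon. This answers the adaptation question of Oetomo et al. (2023) for stochastic contexts. It does so with a new learner, and does not analyse their Student-$t$ procedure.

**Smaller Factors.** We have not optimised the power of the logarithm. We do not know whether the multiple of OPT can be made constant while keeping an additive $\tilde O(\sqrt T)$.

**Richer Mismatch.** Our reward unit scales the prior mean only. Scaling $\Sigma_\mu$ as well gives covariances that are no longer ordered, and the test uses that order.

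**Unknown Workloads.** The learner plans with $\mathcal D$. Unknown context laws and adversarial contexts are not covered.

## A. Full Proof of Lemma 3

The argument adapts the revealment method of Schramm and Steif (2010) to Gaussian measurements. Put $S=(I+V)^{-1}$. Given $Y$, we have $\zeta\sim\mathcal N(\hat\zeta,S)$, which proves the first claim.

Schoenberg (1937) showed that there is a map $\Phi$ from $\mathbb R^d$ into a Hilbert space with $\|\Phi(a)-\Phi(a')\|^2=\|a-a'\|$. Stack the vectors $\sqrt{\mathcal D(\mathcal X)}\,\Phi(u_\star(\zeta))$ over all contexts $\mathcal X$ to form a bounded function $\phi(\zeta)$. Then
$$\|\phi(\zeta)-\phi(\zeta')\|^2=\mathbb E_{\mathcal X}\|u_\star(\zeta)-u_\star(\zeta')\|.$$
Let $\phi=\sum_j\phi_j$ be its Hermite decomposition by degree.

Let $\eta,\eta'$ be jointly Gaussian and each standard, with $\mathbb E[\eta'\mid\eta]=R\eta$ for a symmetric $R$. Regard $\eta'$ as the truth, and let $J$ be the best arm for $\eta$. Then $g(J)=g(i_\star)$ and $\mathrm{reg}(J)=\operatorname{tr}(H(I-R))$. Components of different degrees are orthogonal in the joint Gaussian space. Hence (2) gives
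$$\sum_j\mathbb E\|\phi_j(\eta)-\phi_j(\eta')\|^2\le\sqrt{2\pi\Psi\operatorname{tr}(H(I-R))}.\tag{6}$$

*High degrees.* Take $R=(1-1/P)I$ for an integer $P\ge1$. The $j$th term of (6) is $2(1-(1-1/P)^j)\,\mathbb E\|\phi_j\|^2$. Therefore
$$\sum_{j>P}\mathbb E\|\phi_j\|^2\le\Psi\sqrt{2\pi/P}.$$

*Low degrees.* We have $\zeta=S^{1/2}\tilde\zeta+\hat\zeta$. Compare it with $\zeta^\circ=S^{1/2}\tilde\zeta+(I-S)^{1/2}\xi$, where $\xi$ is a fresh standard Gaussian.

Given $(Y,\xi)$, the difference $\phi_j(\zeta)-\phi_j(\zeta^\circ)$ is a polynomial of degree below $j$ in $\tilde\zeta$. It is therefore orthogonal to $\phi_j(\tilde\zeta)$. All three vectors are marginally standard, so
$$\mathbb E\|\phi_j(\zeta)-\phi_j(\tilde\zeta)\|^2=\mathbb E\|\phi_j(\zeta^\circ)-\phi_j(\tilde\zeta)\|^2.$$
Given $Y$, inequality (6) applies to $(\tilde\zeta,\zeta^\circ)$ with $R=S^{1/2}$, and $I-S^{1/2}\preceq Q(V)$. By Jensen's inequality, the displayed terms sum over $j$ to at most $\Psi\sqrt{2\pi\gamma}$.

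Apply Cauchy–Schwarz to degrees $1,\dots,P$ and the triangle inequality to the remainder:
$$\mathbb E\|\phi(\zeta)-\phi(\tilde\zeta)\|^2\le2P\Psi\sqrt{2\pi\gamma}+8\Psi\sqrt{2\pi/P}.$$
Take $P=\lceil\gamma^{-1/3}\rceil$. □

## B. Full Proof of Lemma 8

The idea is that the predictions of all hypotheses lie close to one linear model of dimension $O(\log^2T)$. Define
$$\mathcal E_t=\{h:\mathcal L_t(h)\ge T^{-7}\mathcal L_t(h_\star)\},\qquad \Delta_t(h)=x_t^T(m_t^h-m_t^{h_\star}),\qquad d_t=\max_{h\in\mathcal E_t}|\Delta_t(h)|.$$
At a calibration step $\mathcal C\subseteq\mathcal E_t$, so $\omega$ is at most twice the conditional expectation of $d_t$. It suffices to show $\mathbb E\sum_td_t\lesssim\ell^5\sqrt T$.

*Disagreements are bounded.* A change of measure and Jensen's inequality give
$$\mathbb E_{h_\star}\Big[\mathbf 1\{h\in\mathcal E_t\}\,e^{(x_t^Tm_t^h)^2/10}\Big]\le T^7\sum_i\mathbb E_h\,e^{(\theta^Tx_t(i))^2/10}\lesssim kT^7.$$
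Summing over $h$ and $t$ and taking logarithms yields $\mathbb E\max_td_t^2\lesssim\ell^2$.

*Surviving hypotheses agreed in the past.* Predictive variances are at most $3$. Two Gaussian densities with such variances and with means $\Delta$ apart satisfy $\int\sqrt{f_1f_2}\le e^{-\Delta^2/24}$. Hence
$$\sqrt{\mathcal L_t(h)/\mathcal L_t(h_\star)}\,\exp\Big(\sum_{s<t}\Delta_s(h)^2/24\Big)$$
is a supermartingale. By Ville's inequality, with probability at least $1-1/T$,
$$\sum_{s<t}\Delta_s(h)^2\lesssim\log T\qquad\text{for all }t\text{ and all }h\in\mathcal E_t.\tag{7}$$

*Predictions have low rank.* Let $X$ and $r$ hold the vectors and rewards before round $t$. Then
$$x_t^Tm_t^h=\kappa x_t^T\hat\mu+x_t^T(\Sigma_\mu+vI)X^T\big(I+X(\Sigma_\mu+vI)X^T\big)^{-1}(r-\kappa X\hat\mu).$$
Write this as $f_t(v)+\kappa\tilde f_t(v)$. For complex $v$ with $\operatorname{Re}v\ge0$, the inverted matrix has Hermitian part $\succeq I$, so its inverse has norm at most $1$. With probability at least $1-1/T$, we have $\|r\|\le T^2$ throughout. Then $f_t$ and $\tilde f_t$ are analytic and bounded by $T^3$ on $\{\operatorname{Re}v\ge0,\ |v|\le2\}$.

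Cover $[T^{-3},1]$ by $O(\log T)$ dyadic intervals. An interval with centre $a$ has half-width $a/3$, and the disc of radius $a$ about $a$ lies in the region above. By Cauchy's estimates, $O(\log T)$ Taylor terms in $(v-a)/a$ approximate both functions to within $1/(2T)$ on the interval. Collecting the coefficients,
$$|x_t^Tm_t^h-\varphi_t^T\psi(h)|\le1/T .$$
These vectors have dimension $O(\log^2T)$, with $\|\varphi_t\|\le T^4$ and $\|\psi(h)\|\le2$. The vector $\psi(h)$ does not depend on $t$.

*Summation.* Put $\Lambda_t=I+\sum_{s<t}\varphi_s\varphi_s^T$. By (7), $\|\psi(h)-\psi(h_\star)\|_{\Lambda_t}^2\lesssim\log T$ for $h\in\mathcal E_t$. Hence
$$d_t\lesssim\sqrt{\log T}\,\|\varphi_t\|_{\Lambda_t^{-1}}+1/T.$$
The elliptical potential lemma (Abbasi-Yadkori, Pál and Szepesvári, 2011) states that $\sum_t\min(1,\|\varphi_t\|^2_{\Lambda_t^{-1}})\le2\log\det\Lambda_{T+1}$. The right side is $O(\log^3T)$, so $\sum_t\min(1,d_t^2)\lesssim\log^4T$. By Cauchy–Schwarz,
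$$\sum_td_t\lesssim\big(1+\max_td_t\big)\sqrt T\log^2T .$$
This has expectation $O(\ell^5\sqrt T)$. The two exceptional events add $O(\ell\sqrt T)$, by the bound on $\mathbb E\max_td_t^2$. □

## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011), Improved algorithms for linear stochastic bandits, *in* 'NeurIPS'.

Berkenkamp, F., Schoellig, A. P. and Krause, A. (2019), 'No-regret Bayesian optimization with unknown hyperparameters', *Journal of Machine Learning Research* **20**.

Chatterjee, S. (2014), *Superconcentration and Related Topics*, Springer.

Cheung, W. C. and Lyu, L. (2024), Leveraging (biased) information: Multi-armed bandits with offline data, *in* 'ICML'. Extended version arXiv:2405.02594.

Cutkosky, A., Dann, C., Das, A. and Zhang, Q. (2022), Leveraging initial hints for free in stochastic linear bandits, *in* 'ALT'.

Foster, D. J., Krishnamurthy, A. and Luo, H. (2019), Model selection for contextual bandits, *in* 'NeurIPS'.

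Gales, S. B., Sethuraman, S. and Jun, K.-S. (2022), Norm-agnostic linear bandits, *in* 'AISTATS'.

Guha, S. and Munagala, K. (2014), Stochastic regret minimization via Thompson sampling, *in* 'COLT'.

Hong, J., Kveton, B., Zaheer, M., Ghavamzadeh, M. and Boutilier, C. (2022), Thompson sampling with a mixture prior, *in* 'AISTATS'.

Kong, W. and Valiant, G. (2018), Estimating learnability in the sublinear data regime, *in* 'NeurIPS'.

Lattimore, T. (2015), The Pareto regret frontier for bandits, *in* 'NeurIPS'.

Marinov, T. V. and Zimmert, J. (2021), The Pareto frontier of model selection for general contextual bandits, *in* 'NeurIPS'.

Oetomo, B., Perera, R. M., Borovica-Gajic, R. and Rubinstein, B. I. P. (2023), 'Cutting to the chase with warm-start contextual bandits', *Knowledge and Information Systems* **65**.

Qu, Y., Namkoong, H. and Zeevi, A. (2025), 'A broader view of Thompson sampling', arXiv:2510.07208.

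Russo, D. and Van Roy, B. (2014), 'Learning to optimize via posterior sampling', *Mathematics of Operations Research* **39**(4).

Russo, D. and Van Roy, B. (2018), 'Learning to optimize via information-directed sampling', *Operations Research* **66**(1).

Schoenberg, I. J. (1937), 'On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space', *Annals of Mathematics* **38**(4).

Schramm, O. and Steif, J. E. (2010), 'Quantitative noise sensitivity and exceptional times for percolation', *Annals of Mathematics* **171**(2).

Sellke, M. and Valiant, G. (2026), 'Thompson sampling is 2-competitive for mistakes', arXiv:2607.12389.

Zhu, Y., Duchi, J. C. and Van Roy, B. (2026), 'Prior diffusiveness and regret in the linear-Gaussian bandit', arXiv:2601.02022.

Ziomek, J., Adachi, M. and Osborne, M. A. (2025), Time-varying Gaussian process bandits with unknown prior, *in* 'AISTATS'.
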